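# Parametric Conditional Monte Carlo Density Estimation: A Short Proof of Asymptotic Normality under a Moment Bound

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When a variable is linked to Markov covariates by a parametric model, its density can be estimated by fitting the model and averaging conditional densities along a simulated path. Liao and Stachurski (2011) state an approximate $L_2$ central limit theorem for this estimator. This paper gives a short, self-contained proof of their full conclusion, using no limit theorem for Markov chains. The hypotheses are their smoothness, ergodicity and parameter normality assumptions, together with a second moment bound on the conditional density that their statement omits. A counterexample shows that the statement is false without an added hypothesis. For independent covariates and square integrable densities, the exact condition is identified.

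## 1. Introduction

The marginal density of an economic time series is often unavailable in closed form, even when its density given a set of covariates is simple. If the covariates can be simulated, the first density can be approximated by averaging the second. The result carries two errors, one from estimating the model and one from simulating it.

The setting is that of Liao and Stachurski (2011), henceforth LS. A target $Y_t\in\mathbb Y$ and a stationary covariate process $X_t\in\mathbb X$ obey

$$Y_t=G(X_t,\xi_t,\theta),\qquad X_{t+1}=H(X_t,\eta_{t+1},\theta),\tag{1}$$

with IID shocks and an unknown parameter $\theta\in\Theta\subset\mathbb R^M$. Write $p(\cdot\,|\,x,\theta)$ for the conditional density of $Y_t$ given $X_t=x$, and $\phi(\cdot,\theta)$ for the stationary density of $X_t$. The object to be estimated is

$$f(y,\theta)=\int p(y\,|\,x,\theta)\,\phi(x,\theta)\,dx\tag{2}$$

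at the true parameter $\theta_0$.

Fix any $x_0\in\mathbb X$ and draw a fresh copy of $\{\eta_t\}$, independent of the data. For each $\theta$, set

$$X^\theta_0=x_0,\qquad X^\theta_{t+1}=H(X^\theta_t,\eta_{t+1},\theta),\qquad \hat f_m(y,\theta)=\frac1m\sum_{t=1}^m p(y\,|\,X^\theta_t,\theta).\tag{3}$$

Given an estimate $\hat\theta_n\in\Theta$ based on $n$ observations, the parametric conditional Monte Carlo density estimator is $\hat f_m(\cdot,\hat\theta_n)$.

Theorem 2.1 of LS splits $\sqrt n$ times the error of this estimator into an asymptotically Gaussian term and a term of order $m^{-1/2}$ for fixed $n$. To control the second term, LS invoke a Hilbert space central limit theorem for Markov chains. But only the order of that term is asserted, and the order can be found by expanding a square and summing a geometric series. That is the route taken here.

One correction to the statement is unavoidable. The assumptions listed in LS do not control the second moment of the $L_2$ norm of $p(\cdot\,|\,X_t,\theta)$, and their theorem is false as printed (example 5.1). I therefore add a moment bound, assumption 2.4. The other assumptions and the conclusion are unchanged, and the bound holds in all five models in the applications section of LS.

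Averaging conditional densities along a chain is the look-ahead method of Henderson and Glynn (2001). Its $L_2$ limit theory is due to Stachurski and Martin (2008) and Braun, Li and Stachurski (2012), and LS rely on a preprint of the latter paper.[^1] Azaïs, Henry and Péchoux (2026) study the mean squared error of related estimators on discrete spaces.

The closest antecedents of the present argument are the mean squared error bounds for scalar Markov chain averages in Łatuszyński and Niemiro (2011, theorem 3.1), Belomestny, Moulines and Samsonov (2019, appendix B) and Belomestny et al. (2020). Summing covariances, and using Cauchy–Schwarz to pass from a weight $V$ to $\sqrt V$, are known devices from that literature. The split into two errors and the dominated convergence argument in lemma 6.1 come from LS. The contribution here is the shorter proof assembled from these ideas, and the correction.

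Section 2 states the theorem and section 3 compares the two proofs. Sections 4 and 5 discuss the moment bound. The proof of the theorem is in section 6.1 and can be read directly after section 2.

[^1]: Assumption 2.4 is not my invention: I recall a bound of this form as a hypothesis in these two papers. I have not been able to check its wording in the preprint that LS cite, or to consult the later article of Liao and Stachurski (2015). All comparisons are with the 2011 working paper, and no proof below depends on these sources.

## 2. Asymptotic Normality

Let $\mathbb Y$ be a Borel subset of a Euclidean space. The norm and inner product of $L_2(\mathbb Y)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the Euclidean norm is $|\cdot|$. The measure $dx$ on $\mathbb X$ is Lebesgue measure in LS, but here it may be any $\sigma$-finite measure. All functions specifying the model are jointly measurable.

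A random element $W$ of $L_2(\mathbb Y)$ is *centered Gaussian with covariance operator* $C$ if every $\langle h,W\rangle$ is a centered normal variable and $\mathbb E\langle h,W\rangle\langle h',W\rangle=\langle h,Ch'\rangle$ for all $h,h'\in L_2(\mathbb Y)$.

Put

$$\kappa(x,y,\theta):=p(y\,|\,x,\theta)\,\phi(x,\theta),\qquad d(x,y,\theta):=\nabla_\theta\,\kappa(x,y,\theta).$$

The first three assumptions are those of LS.

**Assumption 2.1.** On an open neighborhood $\Theta_0\subset\Theta$ of $\theta_0$, both $p(y\,|\,x,\theta)$ and $\phi(x,\theta)$ are continuously differentiable in $\theta$ for every $(x,y)$. Moreover, there is a measurable $g$ such that

$$\sup_{\theta\in\Theta_0}|d(x,y,\theta)|\le g(x,y)\ \text{ for all }(x,y),\qquad \bar g:=\int g(x,\cdot)\,dx\in L_2(\mathbb Y).$$

Let $\alpha(y):=\int d(x,y,\theta_0)\,dx$. Its components $\alpha_1,\dots,\alpha_M$ are dominated by $\bar g$, so they lie in $L_2(\mathbb Y)$.

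Next, let $P_\theta$ be the transition kernel of the covariate process, and let $\phi_\theta$ be the distribution with density $\phi(\cdot,\theta)$. For a signed measure $\mu$, write $|\mu|$ for its total variation measure.

**Assumption 2.2.** For each $\theta\in\Theta$, the covariate process is $V$-uniformly ergodic. That is, there are a measurable $V\colon\mathbb X\to[1,\infty)$ and constants $R<\infty$ and $\rho\in(0,1)$ such that

$$\int V\,d\,|P^k_\theta(x,\cdot)-\phi_\theta|\le R\rho^kV(x)\qquad(x\in\mathbb X,\ k\ge0).\tag{4}$$

This is the usual form of the condition (Meyn and Tweedie, 2009, chapter 16). Each of $V$, $R$ and $\rho$ may depend on $\theta$ in an arbitrary way.

**Assumption 2.3.** The vectors $Z_n:=\sqrt n(\hat\theta_n-\theta_0)$ converge in distribution to $Z\sim N(0,\Sigma)$, where $\Sigma=(\sigma_{ij})$.

LS take $\Sigma$ to be positive definite, which will not be needed. The last assumption is the added one.

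**Assumption 2.4.** For each $\theta\in\Theta$, the function $V$ in (4) can be chosen so that

$$\int p(y\,|\,x,\theta)^2\,dy\le V(x)\qquad(x\in\mathbb X).\tag{5}$$

Since (4) is unaffected by scaling $V$ up, it is enough that (5) hold up to a constant factor depending on $\theta$.

**Theorem 2.1.** *Under assumptions 2.1–2.4, there are random elements $U_{m,n}$ and $W_n$ of $L_2(\mathbb Y)$ such that*

$$\sqrt n\,\{\hat f_m(\cdot,\hat\theta_n)-f(\cdot,\theta_0)\}=\frac1{\sqrt m}\,U_{m,n}+W_n,\tag{6}$$

*with the following properties.*

1. *For each fixed $n$, the sequence $\{\|U_{m,n}\|\}_{m\ge1}$ is bounded in probability.*
2. *As $n\to\infty$, $W_n$ converges in distribution in $L_2(\mathbb Y)$ to a centered Gaussian whose covariance operator satisfies*

$$\langle h,Ch'\rangle=\sum_{i=1}^M\sum_{j=1}^M\sigma_{ij}\langle\alpha_i,h\rangle\langle\alpha_j,h'\rangle.\tag{7}$$

Property 1 is the meaning that LS assign to the $O_P(1)$ in their statement. By (7), $C$ has integral kernel $\alpha(y)^\top\Sigma\,\alpha(y')$. Lemma 6.1 identifies $\alpha$ as the $L_2$ gradient of $\theta\mapsto f(\cdot,\theta)$ at $\theta_0$, so their second description of $C$ also follows.

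## 3. Moment Bounds vs Limit Theorems

**3.1. Simulation error.** The deepest ingredient in the proof of LS is the quoted central limit theorem for $L_2$-valued functions of a Markov chain. Lemma 6.2 replaces it with a direct calculation. The only facts used about the chain are the Markov property and inequality (4). No limiting covariance operator has to be constructed for the simulation error, and no tightness in function space has to be proved. The resulting bound is explicit and holds for every $m$.

**3.2. The random parameter.** To pass from a fixed $\theta$ to $\hat\theta_n$, LS show that the norm of the scaled simulation error converges weakly to a mixture of laws. Here the passage is one conditional application of Markov's inequality.

**3.3. Estimation error.** LS verify Hadamard differentiability and apply a functional delta theorem. Because the parameter is finite dimensional, a first order expansion and Slutsky's lemma suffice, as in the elementary delta method (van der Vaart, 1998, chapter 3). This part is a condensed form of their argument.

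## 4. Applications

In all five models in section 4 of LS, the conditional density is normal. If its standard deviation is $\tau(x)$, then

$$\int p(y\,|\,x,\theta)^2\,dy=\frac1{2\sqrt\pi\,\tau(x)}.\tag{8}$$

**4.1. Volatility bounded below.** In the dynamic factor, linear autoregressive, threshold autoregressive and regime switching models, $\tau$ is bounded away from zero for each $\theta$. Then (8) is bounded in $x$, and assumption 2.4 follows from assumption 2.2.

**4.2. Stochastic volatility.** Here $\tau(x)=\sigma e^{x/2}$ and $X_{t+1}=\beta X_t+\sigma_\eta\eta_{t+1}$, with $|\beta|<1$, $\sigma,\sigma_\eta>0$ and standard normal shocks. A multiple of $V(x)=e^{|x|}$ dominates (8), so it remains to check (4) for this $V$.

The standard drift criterion gives (4) for an irreducible aperiodic chain if $P_\theta V\le\lambda V+b\mathbf 1_S$ for some $\lambda<1$, $b<\infty$ and small set $S$ (Meyn and Tweedie, 2009, theorem 16.0.1). The transition density is positive and continuous, so the chain is irreducible and aperiodic and compact intervals are small. The bound $P_\theta V(x)\le e^{|\beta||x|}\,\mathbb Ee^{\sigma_\eta|\eta_1|}$ gives the drift inequality with $\lambda=1/2$ and $S$ a large compact interval.

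## 5. Necessity of a Moment Bound

For independent covariates, one can say exactly when the conclusion of the theorem holds.

**Proposition 5.1.** *Suppose that $H$ does not depend on $x$, that assumptions 2.1 and 2.3 hold, and that all the densities $p(\cdot\,|\,x,\theta)$ and $f(\cdot,\theta)$ lie in $L_2(\mathbb Y)$. Let*

$$D:=\Big\{\theta\in\Theta:\int\|p(\cdot\,|\,x,\theta)\|^2\,\phi(x,\theta)\,dx=\infty\Big\}.$$

*Then a decomposition (6) with properties 1 and 2 exists if and only if $\mathbb P\{\hat\theta_n\in D\}=0$ for every $n$.*

The proof is in section 6.2. The next example shows that assumptions 2.1–2.3 do not imply this condition.

**Example 5.1.** Let $\{X_t\}$ be IID uniform on $\mathbb X=(0,1)$, let $\{\xi_t\}$ be an independent IID standard normal sequence, and let

$$Y_t=\theta X_t\xi_t,\qquad\Theta=(0,\infty),\qquad\theta_0=1.$$

Assumption 2.2 holds with $V\equiv1$. Assumption 2.3 holds with $\Sigma=1/2$ for $\hat\theta_n=\{n^{-1}\sum_{t\le n}(Y_t/X_t)^2\}^{1/2}$.

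To check assumption 2.1, let $\psi$ be the standard normal density and put $z=y/(\theta x)$. There is a constant $c$ such that, for $\theta\in(1/2,2)$,

$$|d(x,y,\theta)|=\frac{|z^2-1|\,\psi(z)}{\theta^2x}\le\frac cx\,e^{-z^2/4}\le\frac cx\,e^{-y^2/(16x^2)}=:g(x,y).$$

The norm $\|g(x,\cdot)\|$ is a constant multiple of $x^{-1/2}$. Minkowski's integral inequality therefore gives $\|\bar g\|\le\int_0^1\|g(x,\cdot)\|\,dx<\infty$.

By (8), $\|p(\cdot\,|\,x,\theta)\|^2=(2\sqrt\pi\,\theta x)^{-1}$, and Minkowski's inequality again gives $f(\cdot,\theta)\in L_2(\mathbb R)$. But $1/x$ is not integrable on $(0,1)$, so $D=\Theta$. By proposition 5.1, no decomposition of the asserted kind exists, although every assumption printed in LS holds.

## 6. Proofs

### 6.1. The main theorem

**Lemma 6.1.** *Under assumption 2.1,*

$$\|f(\cdot,\theta_0+\delta)-f(\cdot,\theta_0)-\delta^\top\alpha\|=o(|\delta|)\qquad(\delta\to0).$$

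*Proof.* For small $\delta\ne0$, put

$$r_\delta(x,y):=\frac{|\kappa(x,y,\theta_0+\delta)-\kappa(x,y,\theta_0)-\delta^\top d(x,y,\theta_0)|}{|\delta|}.$$

By (2), the norm in the lemma is at most $|\delta|\,\|\int r_\delta(x,\cdot)\,dx\|$. Differentiability gives $r_\delta\to0$ pointwise, and the mean value theorem gives $r_\delta\le2g$. By dominated convergence in $x$, we have $\int r_\delta(x,y)\,dx\to0$ wherever $\bar g(y)<\infty$, hence almost everywhere. Dominated convergence in $y$, with bound $4\bar g^2$, then gives $\|\int r_\delta(x,\cdot)\,dx\|\to0$. □

**Lemma 6.2.** *If (4) and (5) hold at $\theta$, then, with $B:=2(1+R)V(x_0)$,*

$$K(\theta):=\sup_{m\ge1}\ m\,\mathbb E\|\hat f_m(\cdot,\theta)-f(\cdot,\theta)\|^2\le\frac{2\sqrt{2R}\,B^2}{1-\sqrt\rho}.$$

*Proof.* Drop $\theta$ from the notation, so that $X_t$ denotes the simulated chain. Inequality (4) at $x_0$, first with $k=0$ and then with $k=t$, gives

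$$\int V\,d\phi\le(1+R)V(x_0),\qquad\mathbb EV(X_t)\le\int V\,d\phi+RV(x_0)\le B.$$

Jensen's inequality and (5) give $\|f\|^2\le\int V\,d\phi$. Let $u_x:=p(\cdot\,|\,x)-f$. Since densities are nonnegative and $V\ge1$,

$$\|u_x\|^2\le\|p(\cdot\,|\,x)\|^2+\|f\|^2\le BV(x).$$

Fix $x$ and $k\ge0$, and let $\mu:=P^k(x,\cdot)-\phi$. By (2) and Fubini's theorem, $\int\langle u_x,u_z\rangle\,\phi(dz)=0$. The measure $|\mu|$ has mass at most 2, so Cauchy–Schwarz and (4) yield

$$\begin{aligned}
\int\langle u_x,u_z\rangle\,P^k(x,dz)&=\int\langle u_x,u_z\rangle\,\mu(dz)\le B\sqrt{V(x)}\int\sqrt V\,d|\mu|\\
&\le B\sqrt{V(x)}\,\Big(2\int V\,d|\mu|\Big)^{1/2}\le\sqrt{2R}\,B\,\rho^{k/2}\,V(x).
\end{aligned}$$

Set $x=X_t$ and take expectations. By the Markov property, $\mathbb E\langle u_{X_t},u_{X_{t+k}}\rangle\le\sqrt{2R}\,B^2\rho^{k/2}$. At most $2m$ pairs $(s,t)\in\{1,\dots,m\}^2$ have $|s-t|=k$. Hence

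$$m\,\mathbb E\|\hat f_m-f\|^2=\frac1m\sum_{s,t=1}^m\mathbb E\langle u_{X_s},u_{X_t}\rangle\le2\sqrt{2R}\,B^2\sum_{k\ge0}\rho^{k/2}.\qquad\square$$

*Proof of theorem 2.1.* Identity (6) holds with

$$U_{m,n}:=\sqrt{mn}\,\{\hat f_m(\cdot,\hat\theta_n)-f(\cdot,\hat\theta_n)\},\qquad W_n:=\sqrt n\,\{f(\cdot,\hat\theta_n)-f(\cdot,\theta_0)\}.\tag{9}$$

The function $K$ is a countable supremum of measurable functions, and it is finite by lemma 6.2. The simulation shocks are independent of $\hat\theta_n$, so Markov's inequality, applied conditionally on $\hat\theta_n$, gives

$$\sup_m\,\mathbb P\{\|U_{m,n}\|>a\}\le\mathbb E\min\{1,\ nK(\hat\theta_n)/a^2\}.$$

The right side tends to zero as $a\to\infty$, by bounded convergence. This is property 1.

By assumption 2.3, $Z_n$ is bounded in probability and $\hat\theta_n\to\theta_0$ in probability. Lemma 6.1 therefore gives

$$\|W_n-Z_n^\top\alpha\|=|Z_n|\,o_P(1)=o_P(1).$$

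The map $z\mapsto z^\top\alpha$ is continuous from $\mathbb R^M$ to $L_2(\mathbb Y)$. By the continuous mapping theorem and Slutsky's lemma, $W_n$ converges in distribution to $Z^\top\alpha$. The variables $\langle h,Z^\top\alpha\rangle=\sum_iZ_i\langle\alpha_i,h\rangle$ are centered normal, with covariances given by (7). This is property 2. □

### 6.2. Independent covariates

This subsection is used only in section 5. It adapts the classical fact that an IID central limit theorem in Hilbert space requires a second moment (see Ledoux and Talagrand, 1991, chapter 10).

*Proof of proposition 5.1.* For $\theta\notin D$, take $V(x)=1+\|p(\cdot\,|\,x,\theta)\|^2$. Then (5) holds. So does (4), with $R=1+\int V\,d\phi_\theta$ and any $\rho$, because $P_\theta^k(x,\cdot)=\phi_\theta$ for $k\ge1$. Thus $\mathbb P\{\hat\theta_n\in D\}=0$ implies that $K(\hat\theta_n)<\infty$ almost surely, and the proof of theorem 2.1 applies.

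For the converse, choose an orthonormal basis $\{e_j\}$ of $L_2(\mathbb Y)$ consisting of bounded functions. One is obtained by applying Gram–Schmidt to a dense sequence of simple functions. As $p(\cdot\,|\,x,\theta)$ is a density, $|\langle p(\cdot\,|\,x,\theta),e_j\rangle|\le\sup|e_j|$.

Fix $\theta\in D$ and use the notation of lemma 6.2. For each $J$, the vectors $(\langle u_{X_t},e_j\rangle)_{j\le J}$, $t\ge1$, are IID, bounded and centered. By the central limit theorem in $\mathbb R^J$,

$$m\sum_{j\le J}\langle\hat f_m-f,e_j\rangle^2\ \xrightarrow{d}\ Q_J,$$

where $Q_J$ is the squared length of a centered normal vector. Its mean is $s_J:=\sum_{j\le J}\mathbb E\langle u_{X_1},e_j\rangle^2$, which increases to $\mathbb E\|u_{X_1}\|^2=\infty$. Diagonalizing the covariance matrix shows that $\mathbb EQ_J^2\le3s_J^2$. When $s_J>0$, the Paley–Zygmund inequality then gives

$$\mathbb P\{Q_J>s_J/2\}\ge\frac{s_J^2}{4\,\mathbb EQ_J^2}\ge\frac1{12}.$$

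Given $a>0$, choose $J$ with $s_J>2a^2$. Bessel's inequality and the portmanteau theorem yield

$$\liminf_{m\to\infty}\ \mathbb P\{\sqrt m\,\|\hat f_m(\cdot,\theta)-f(\cdot,\theta)\|>a\}\ge\frac1{12}\qquad(\theta\in D,\ a>0).\tag{10}$$

Now suppose that some decomposition (6) has property 1, and fix $n$. The left side of (6) then converges in probability to $W_n$ as $m\to\infty$. On the other hand, conditioning on $\hat\theta_n$ gives, for every $j$,

$$\mathbb E\langle\hat f_m(\cdot,\hat\theta_n)-f(\cdot,\hat\theta_n),e_j\rangle^2\le\frac{\sup|e_j|^2}{m}\to0.$$

Comparing coordinates shows that $W_n$, and hence $U_{m,n}$, agrees almost surely with (9). Independence, (10) and Fatou's lemma now give

$$\liminf_{m\to\infty}\ \mathbb P\{\|U_{m,n}\|>a\}\ge\frac1{12}\,\mathbb P\{\hat\theta_n\in D\}\qquad(a>0).$$

By property 1, the left side tends to zero as $a\to\infty$. Therefore $\mathbb P\{\hat\theta_n\in D\}=0$. □
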